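# A product law for the stochastic global optimization of Hölder functions

Claude

*Autonomous unpublished manuscript*

For objectives of Hölder smoothness $r$ on a box in $n$ dimensions, the best worst case error after $N$ evaluations is of order $N^{-r/n}$, with or without randomization. It is shown that randomization does change the rates attainable on each fixed objective, and the rates that can be guaranteed are determined up to logarithmic factors. They are attained by the TILECUTTER method of Price, Reale, and Robertson, used with equal cuts, restarts of growing length and, if $r>1$, local interpolation. On every such objective its order of convergence almost surely has upper limit at least $4r/n$, and mean at least $er/n$ on the scale of $\ln\ln N$. No method improves either constant. In contrast, each deterministic method and each non-adaptive method has an objective on which the upper limit is at most $r/n$. The minimax cost is also found, up to logarithmic factors, for Lipschitz objectives whose distribution of values is given up to constant factors. If the points within $t$ of the minimum value have measure of order $t^a$, then accuracy $\varepsilon$ costs about $\varepsilon^{-a(n-a)/n}$ evaluations, against $\varepsilon^{-(n-a)}$ for deterministic methods and $\varepsilon^{-a}$ for pure random search.

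**Keywords:** stochastic global optimization; dividing rectangles; order of convergence; lower bounds; tilecutter

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=[0,1]^n, \tag{1}$$

where $f$ is known only through exact evaluations. Its infimum is written $f^*$, Lebesgue measure is $m(\cdot)$, and $\|\cdot\|$ is the maximum norm. For $r>0$, the class $H^r$ consists of the functions with continuous derivatives up to order $\lceil r\rceil-1$, those of highest order being Hölder continuous with exponent $r+1-\lceil r\rceil$. No bound is placed on the constants. In particular, $H^1$ is the set of all Lipschitz functions.

A *method* is a measurable rule which chooses each point from the earlier function values and a random seed. It is *deterministic* if it ignores the seed, and *passive* if it ignores the values. The error $E_N$ is the least of the first $N$ values minus $f^*$, and $\tau(\varepsilon)$ is the least $N$ with $E_N\le\varepsilon$.

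Classical theory offers little reason to randomize. On a ball of $H^r$ the best worst case error is of order $N^{-r/n}$ for both deterministic and stochastic methods [11]. For Lipschitz functions a passive grid is already optimal [14]. A recent comparison for general convex symmetric classes is given by Krieg [8].

Better bounds hold for particular functions. Partitioning methods such as DIRECT [6] concentrate on boxes which are nearly optimal. Perevozchikov [12], Munos [10], and Bartlett *et al.* [2] bound the cost of methods of this type by counting such boxes. Bachoc *et al.* [1] show that a similar count is essentially exact for deterministic methods which must certify their answers. The cost of pure random search (PRS) is governed instead by the measure of the target level set [15]. Han *et al.* [5] study both quantities and combine random sampling with partitioning in a bandit setting. The stochastic method of Malherbe and Vayatis [9] attains the worst case Lipschitz rate, and is faster under a growth condition.

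Price, Reale, and Robertson [13] obtained TILECUTTER from DIRECT chiefly by moving the sample point of each box from its centre to a random position. They proved convergence for measurable objectives, and their experiments favoured each method on some problems. This leaves open whether the random point can improve the order of convergence, and by how much.

We answer this for Hölder objectives. Given integers $2\le N_1<N_2<\cdots$, define the *staircase*

$$\Phi(\varepsilon)=\max\{N_k : N_1N_2\cdots N_k<\varepsilon^{-n/r}\}, \tag{2}$$

with $\Phi(\varepsilon)=1$ if no $k$ qualifies. For every $f\in H^r$, the version of TILECUTTER in Section 2 almost surely has $\tau(\varepsilon)=O(\Phi(\varepsilon)\ln^4(1/\varepsilon))$ for some staircase (Theorem 3.4). Conversely, for every staircase and every method, some $f\in H^r$ almost surely costs at least a multiple of $\Phi(\varepsilon)/\ln^2(1/\varepsilon)$ for all small $\varepsilon$ (Theorem 4.2). We call this the *product law*. Roughly, during a stall which lasts until evaluation $N_k$, the method already has the accuracy of an exhaustive search with $N_1\cdots N_k$ points.

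To express this as an order of convergence, put

$$p(y)=-\frac{\log_2E_{\lfloor 2^y\rfloor}}{y},\qquad y\ge1,$$

so that $E_N=N^{-p(y)}$ when $N=2^y$. The *peak order* and the *mean order* are

$$\limsup_{y\to\infty}p(y)\qquad\text{and}\qquad \liminf_{Y\to\infty}\frac1{\ln Y}\int_1^Yp(y)\,\frac{dy}{y}.$$

Table 1 lists the consequences of our results. Adaptivity alone gains nothing over the worst case order, and neither does randomness alone. Together they multiply the peak order by 4.

*Table 1. Best orders that one method can guarantee almost surely on every $f\in H^r$.*

| Methods | Peak order | Mean order |
|---|---|---|
| Passive, stochastic or not | at most $r/n$ | at most $r/n$ |
| Adaptive and deterministic | $r/n$ | $r/n$ |
| Adaptive and stochastic | $4r/n$ | $er/n$ |

The reason is as follows. If nearly optimal boxes are few, partitioning is cheap. If they are many, a random point is likely to land in one. An objective can defeat both strategies only if its nearly optimal set loses volume, and volume lost at one level is never regained at a lower one.

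No method can keep the lower limit of $p(y)$ above $r/n$ on every objective. However, when the number of nearly optimal boxes follows a power law, the lower limit for our method is also at least $4r/n$ (Corollary 3.7). A non-asymptotic minimax theorem for Lipschitz objectives is given in Section 4.1. Throughout, only function evaluations are counted, and no certificate of accuracy is required.

## 2. The algorithm

The boxes used by the algorithm are called tiles. The tile $\Omega$ has depth 0. Halving a tile of depth $j$ across its longest edge, with ties resolved by lowest index, gives two tiles of depth $j+1$. This is the case $A=1$ of [13]. A tile of depth $j$ has measure $2^{-j}$ and diameter

$$\Delta_j=2^{-\lfloor j/n\rfloor}\le 2\cdot2^{-j/n}.$$

Each tile $T$ carries a sample point and a height $h(T)$, which is a value of $f$ in $T$. One run with depth limit $s\ge1$ proceeds as follows.

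**ALGORITHM 1**

(1) *Start with the cover $\{\Omega\}$. Draw a uniform sample point in $\Omega$ and compute $h(\Omega)$.*

(2) *Select every Pareto optimal tile of depth less than $s$. Stop if there is none.*

(3) *Replace each selected tile by its halves. The half containing the old sample point keeps it, and the other receives a new uniform point. Compute both heights.*

(4) *Return to step 2.*

### 2.1 *Selection*

Order the tiles of the current cover by increasing height, resolving ties by smaller depth and then by earlier creation. A tile is *Pareto optimal* if it comes first among the tiles whose depth does not exceed its own. At most one tile of each depth has this property, so an iteration makes at most $s$ cuts.

### 2.2 *Heights*

The *plain* height of a tile is the value of $f$ at its sample point, as in [13].

Higher smoothness is exploited as follows. Fix an integer $\ell\ge1$. To *polish* a tile, evaluate $f$ on its equally spaced grid of $(\ell+1)^n$ points, form the tensor product interpolating polynomial, and evaluate $f$ at a minimizer of that polynomial over the tile. The resulting value is the *polished* height. When polished heights are used, each time a sample point is drawn we also polish the tile of depth $s$ containing it. With either kind of height, a cut costs a bounded number of evaluations.

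**ASSUMPTION 2.1** *One of the following holds for some $r>0$.*

(a) *Plain heights are used, $f$ is bounded and measurable, and for some $L$,*
$$f(x')-f^*\le L\bigl(f(x)-f^*+\|x-x'\|^r\bigr)\qquad\forall x,x'\in\Omega.$$

(b) *Polished heights are used, $f\in H^r$, and $r\le\ell+1$.*

The inequality in (a) is a form of the weak Lipschitz condition of [3]. It holds on $H^r$ when $r\le1$. It survives multiplication of $f-f^*$ by any measurable factor lying between two positive constants, so it permits discontinuities. The algorithm is not told $r$ or any Hölder constant.

Write $\operatorname{gap}(T)=\inf_Tf-f^*$ and $\delta_j=2^{-rj/n}$. Under Assumption 2.1 there is a constant $C\ge1$ such that every tile of depth $j$ satisfies

$$h(T)-f^*\le C\bigl(\operatorname{gap}(T)+\delta_j\bigr). \tag{3}$$

In case (a) this bound holds for every value of $f$ on $T$. In case (b), interpolation reproduces the Taylor polynomial of degree $\lceil r\rceil-1$, and the norm of the interpolation operator is the same on all tiles. The interpolation error is therefore $O(\Delta_j^r)$, which gives (3). In both cases, a sample point falling in a tile $T$ of depth $s$ almost surely yields a function value at most $f^*+C(\operatorname{gap}(T)+\delta_s)$.

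### 2.3 *Restarting*

The complete method works in rounds $i=1,2,\ldots$. In round $i$, for each $s\ge1$ with $s^2\le2^i$, it starts Algorithm 1 afresh with depth limit $s$ and allows it $\lfloor2^i/s^2\rfloor$ evaluations. The first $i$ rounds use fewer than $4\cdot2^i$ evaluations in total.

## 3. Convergence results

We first bound the cost of a single run. This reduces the analysis to a question about one sequence of integers, from which the product law follows. In this section $\tau$ and $p$ refer to the method of Section 2.3.

It is convenient to assign sample points to all tiles in advance, working down from $\Omega$ by the rule in step 3. A run then merely uncovers some of them. Whichever half inherits its parent's point, the two halves hold independent uniform points. By induction, the points of the $2^d$ tiles of depth $d$ are independent, and each is uniform in its tile.

The first part of the next proposition is the counting argument of Munos [10].

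**PROPOSITION 3.1** *Consider an uninterrupted run with depth limit $s\ge d$. Let $\mathcal G$ be a set of tiles closed under taking parents. Let $\phi_0\ge\phi_1\ge\cdots$ be such that each member of depth $j<d$ has height at most $\phi_j$, wherever the sample points fall. Let $M$ be the total number of tiles $T$, of any depth $j<d$, with $\inf_Tf\le\phi_j$.*

(1) *Every member of $\mathcal G$ of depth $d$ is created within $M$ iterations.*

(2) *If $X$ is a measurable subset of the union of these members, then their sample points all miss $X$ with probability at most $\exp(-2^dm(X))$.*

*Proof* Suppose some member of $\mathcal G$ of depth less than $d$ has not yet been cut. One of least depth $j$ belongs to the current cover. In the order of Section 2.1, the first tile among those of depth at most $j$ is Pareto optimal. It has some depth $i\le j$ and height at most $\phi_j\le\phi_i$. Hence the iteration cuts one of the $M$ counted tiles. No tile is cut twice, which proves (1).

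The probability in (2) is $\prod_T(1-2^dm(X\cap T))$, taken over the members of depth $d$. The inequality $1-u\le e^{-u}$ gives the result. ■

Call a tile of depth $j$ *good* if its gap is at most $\delta_j$, and let $\nu_j$ be the number of such tiles. Some tile of each depth has gap zero, and the parent of a good tile is good. Thus $\nu_0=1$ and $1\le\nu_{j+1}\le2\nu_j$. Put

$$v_j=j-\lceil\log_2\nu_j\rceil,\qquad G(s)=\max_{0\le j\le v_s}(j-v_j). \tag{4}$$

The integers $v_j$ are non-decreasing, with $0\le v_j\le j$. The good tiles of depth $j$ number at most $2^{j-v_j}$, and their total measure exceeds $2^{-v_j-1}$.

**PROPOSITION 3.2** *Under Assumption 2.1 there is a constant $C_1$ such that, with probability 1,*
$$\tau(2C\delta_s)\le C_1s^4\,2^{G(s)}\qquad\text{for all large }s.$$

*Proof* Apply Proposition 3.1 to the good tiles, with $\phi_j=f^*+2C\delta_j$ and
$$d=\min\{s,\ v_s+\lceil\log_2s\rceil+1\}.$$
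Its hypothesis follows from (3). We have $\nu_j\le2^{G(s)}$ for $j\le v_s$, and thereafter $\nu_j$ at most doubles at each step. Hence

$$\sum_{j\le d}\nu_j\le10s\,2^{G(s)}. \tag{5}$$

Let $c$ be the least integer with $2^{rc/n}\ge2C$. A tile of depth $j\ge c$ with gap at most $2C\delta_j$ has a good ancestor of depth $j-c$. Therefore

$$M\le2^c\Bigl(1+\sum_{j\le d}\nu_j\Bigr). \tag{6}$$

So $O(s^22^{G(s)})$ evaluations create every good tile of depth $d$.

If $d=s$, any such tile has height at most $f^*+2C\delta_s$. Otherwise let $X$ be the union of the good tiles of depth $s$. Then $2^dm(X)\ge s$, so a sample point falls in $X$ with probability at least $1-e^{-s}$. This again yields a value at most $f^*+2C\delta_s$.

The first round $i$ which allows this many evaluations to the run with limit $s$ has $2^i=O(s^42^{G(s)})$. Since $\sum_se^{-s}<\infty$, the Borel–Cantelli lemma completes the proof. ■

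Without random points, the same argument would need the maximum in (4) to extend over all $j\le s$. Stopping it at $v_s$ has the following consequence.

**PROPOSITION 3.3** *If $G$ is unbounded, there are integers $0=\gamma_0<\gamma_1<\gamma_2<\cdots$ such that*
$$G(\gamma_1+\cdots+\gamma_k)\le\gamma_{k-1}\qquad\forall k\ge1.$$

*Proof* For each integer $\gamma\ge0$, let $\sigma(\gamma)$ be the least $j$ with $j-v_j\ge\gamma$. It exists because $G$ is unbounded. The definitions give

$$G(s)\ge\gamma\iff v_s\ge\sigma(\gamma),\qquad\text{and}\qquad v_{\sigma(\gamma)}\le\sigma(\gamma)-\gamma. \tag{7}$$

For $\gamma\ge1$ put $\pi(\gamma)=G(\sigma(\gamma))$. Since $v_{\sigma(\gamma)}<\sigma(\gamma)$, the equivalence in (7) shows that $\pi(\gamma)<\gamma$. Applied with $s=\sigma(\gamma)$ and the level $\pi(\gamma)$, it also gives

$$\sigma(\pi(\gamma))\le v_{\sigma(\gamma)}\le\sigma(\gamma)-\gamma. \tag{8}$$

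Regard $\pi(\gamma)$ as the parent of $\gamma$. This makes the non-negative integers into a tree rooted at 0. Now $\sigma(\gamma)\ge\gamma$, and $G$ is non-decreasing and unbounded, so $\pi(\gamma)\to\infty$. Each vertex therefore has finitely many children. König's lemma supplies an infinite path $0=\gamma_0<\gamma_1<\cdots$ with $\pi(\gamma_k)=\gamma_{k-1}$.

Summing (8) along this path gives $\gamma_1+\cdots+\gamma_k\le\sigma(\gamma_k)$. Applying $G$ to both sides proves the claim. ■

**THEOREM 3.4** *Under Assumption 2.1 there is a staircase $\Phi$, depending on $f$, such that with probability 1,*
$$\tau(\varepsilon)=O\bigl(\Phi(\varepsilon)\ln^4(1/\varepsilon)\bigr)\qquad\text{as }\varepsilon\to0.$$

*Proof* Put $\xi=(n/r)\log_2(1/\varepsilon)$ and $s=\lceil\xi\rceil+c$, with $c$ as above. Then $2C\delta_s\le\varepsilon$. By Proposition 3.2 it suffices to find a staircase with $2^{G(s)}=O(\Phi(\varepsilon))$. If $G$ is bounded, any staircase will do.

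Otherwise take the sequence of Proposition 3.3 and write $S_k=\gamma_1+\cdots+\gamma_k$. Fix $i$ with $S_i\ge c+1$, and form the staircase of $2^{\gamma_{i+1}},2^{\gamma_{i+2}},\ldots$. Let $k$ satisfy $S_{k-1}<s\le S_k$. For small $\varepsilon$ we have $k-1>i$ and
$$\gamma_{i+1}+\cdots+\gamma_{k-1}=S_{k-1}-S_i<\xi.$$
Hence $\Phi(\varepsilon)\ge2^{\gamma_{k-1}}\ge2^{G(S_k)}\ge2^{G(s)}$. ■

The constants 4 and $e$ enter through the next proposition. They are the known deterministic and randomized competitive ratios for online bidding [4]. We prove the truncated forms needed here.

**PROPOSITION 3.5** *Let $0=\gamma_0<\gamma_1<\cdots$ tend to infinity, and put $S_k=\gamma_1+\cdots+\gamma_k$. Define $w(y)=\min\{S_k/y,\,9\}$ for $y\ge1$ with $\gamma_{k-1}\le y<\gamma_k$.*

(1) *For each $\lambda\in(1,4)$ there is a $U$, depending only on $\lambda$, such that $w$ exceeds $\lambda$ somewhere in $[Y,UY]$ for all large $Y$.*

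(2) *The integral $\int_1^Y(w(y)-e)\,dy/y$ is bounded below as $Y\to\infty$.*

*Proof* For (1), suppose $w\le\lambda$ on $[Y,\lambda^iY]$, where $Y\ge\max\{1,\gamma_1\}$. For each $y$ in this interval, the first term $\gamma_k$ exceeding $y$ is at most $\lambda y$. The interval thus contains $i$ consecutive terms. Each such term $\gamma_k$ satisfies $S_{k+1}\le\lambda\gamma_k=\lambda(S_k-S_{k-1})$. With $q_k=S_k/S_{k-1}>1$, this gives
$$q_{k+1}\le\lambda(1-1/q_k)\le\min\{\lambda,\ \lambda q_k/4\}.$$
Hence $1<\lambda(\lambda/4)^{i-1}$, which fails for large $i$.

For (2), let $k\ge2$ and put $z_k=S_k/\gamma_k\ge1$ and $u=\gamma_k/\gamma_{k-1}$. Then $z_ku=z_{k-1}+u$. Substituting $\zeta=S_k/y$, the integral over $[\gamma_{k-1},\gamma_k)$ becomes
$$I_k=\int_{z_k}^{z_ku}\bigl(\min\{\zeta,9\}-e\bigr)\frac{d\zeta}{\zeta}.$$
We claim that $I_k\ge\min\{z_{k-1},e\}-\min\{z_k,e\}$. There are three cases.

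- If $z_k\ge e$, then $I_k\ge0$, which suffices.
- If $z_k<e$ and $z_ku\le9$, then $I_k=z_{k-1}-z_k+u-e\ln u\ge z_{k-1}-z_k$.
- If $z_k<e$ and $z_ku>9$, then $I_k\ge9-z_k-e\ln9>e-z_k$.

These bounds telescope, so the complete intervals contribute at least $-e$. A final incomplete interval contributes at least $\int_1^e(\zeta-e)\,d\zeta/\zeta=-1$. The choice of starting point changes the integral only by a constant. ■

**COROLLARY 3.6** *Under Assumption 2.1, with probability 1 the peak order is at least $4r/n$ and the mean order is at least $er/n$. Moreover, for each $\lambda\in(1,4)$ there is a $U$, depending only on $\lambda$, such that almost surely $p\ge\lambda r/n$ somewhere in $[Y,UY]$ for all large $Y$.*

*Proof* Take the staircase of Theorem 3.4, and define $w$ from $\gamma_k=\log_2N_k$. Given $y\in[\gamma_{k-1},\gamma_k)$, put $\varepsilon=2^{-ryw(y)/n}$. Then $\varepsilon^{-n/r}\le N_1\cdots N_k$, so $\Phi(\varepsilon)\le2^{\gamma_{k-1}}\le2^y$.

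Fix $\theta>1$. Since $1\le w\le9$, almost surely $\tau(\varepsilon)=O(2^yy^4)$, which is at most $2^{\theta y}$ for large $y$. Thus
$$p(\theta y)\ge\frac{r\,w(y)}{n\theta}\qquad\text{for all large }y.$$
Choose $\theta$ with $\theta\lambda<4$ and apply Proposition 3.5(1) to $\theta\lambda$. This gives the last assertion, and hence the peak order. Proposition 3.5(2) shows that the mean order is at least $er/(n\theta)$, and we let $\theta\downarrow1$. ■

**COROLLARY 3.7** *Suppose Assumption 2.1 holds and $j^{-1}\log_2\nu_j\to\beta$. Then with probability 1,*
$$\tau(\varepsilon)\le\varepsilon^{-\beta(1-\beta)n/r-o(1)},$$
*and so $\liminf_{y\to\infty}p(y)\ge4r/n$.*

*Proof* Here $v_j=(1-\beta)j+o(j)$, so (4) gives $G(s)=\beta(1-\beta)s+o(s)$. Apply Proposition 3.2 and note that $\beta(1-\beta)\le1/4$. ■

Counting nearly optimal tiles, as in [2,10], gives the exponent $\beta n/r$. The random points multiply it by $1-\beta$.

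## 4. Lower bounds and discussion

The lower bounds use functions made of nested pits. Random nested constructions were used by Kleinberg [7] for continuum-armed bandits.

Let $b_1,b_2,\ldots$ be positive integers, and put $\rho_0=1$ and $\rho_k=\rho_{k-1}/(2b_k)$. The *pits* of generation $k$ are cubes of side $\rho_k$, the only pit of generation 0 being $\Omega$. The *floor* of a pit is the concentric closed cube of half its side. Each floor of generation $k-1$ splits into $b_k^n$ cubes of side $\rho_k$, called *candidates*. The pits of generation $k$ may be any non-empty set of candidates.

Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, equal to 1 on $[-\frac14,\frac14]^n$ and supported in $(-\frac12,\frac12)^n$. Let $\psi_k(x)$ be the sum of $\psi((x-z)/\rho_k)$ over the centres $z$ of the pits of generation $k$. Define

$$F=\sum_{i\ge1}\rho_i^r(1-\psi_i),\qquad F_k=\sum_{i<k}\rho_i^r(1-\psi_i)+\sum_{i\ge k}\rho_i^r.$$

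The function $F_k$ depends only on the pits of generations before $k$.

**PROPOSITION 4.1** *The function $F$ lies in $H^r$ and has minimum 0. Outside the interiors of the pits of generation $k$ we have $F=F_k>\rho_k^r$.*

*Proof* The unions of the floors form a decreasing sequence of non-empty compact sets, and $F$ vanishes on their intersection. Outside the interiors of the pits of generation $k$, every $\psi_i$ with $i\ge k$ vanishes. It remains to check smoothness.

As $\rho_k\le\rho_{k-1}/2$, the series may be differentiated termwise up to order $\lceil r\rceil-1$. Let $D$ be a partial derivative of that order, and put $\alpha=r+1-\lceil r\rceil$ and $u_k=\rho_k^rD\psi_k$. Then $u_k=O(\rho_k^\alpha)$ and $\nabla u_k=O(\rho_k^{\alpha-1})$ uniformly.

If $\alpha<1$, the change in $\sum u_k$ over a distance $t$ is at most a multiple of
$$\sum_k\min\{\rho_k^\alpha,\ t\rho_k^{\alpha-1}\}=O(t^\alpha).$$
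If $\alpha=1$, note that $\nabla u_k$ vanishes on the floors of generation $k$, while all later gradients vanish off them. At each point at most one gradient is non-zero, so the partial sums are uniformly Lipschitz. ■

**THEOREM 4.2** *For every $r>0$, every staircase $\Phi$ and every method, there are $f\in H^r$ and $c_0>0$ such that with probability 1,*
$$\tau(\varepsilon)\ge c_0\,\Phi(\varepsilon)/\ln^2(1/\varepsilon)\qquad\text{for all small }\varepsilon.$$

*Proof* Put $b_k=\max\{1,\lfloor N_k^{1/n}/2\rfloor\}$ and $\varepsilon_k=(N_1\cdots N_k)^{-r/n}$. Then $b_k^n\ge4^{-n}N_k$, and $2b_k\le N_k^{1/n}$ for all but finitely many $k$. So there is a constant $\Lambda$ with $\Lambda\rho_k^r\ge\varepsilon_k$ for all $k$. Choose one pit in each generation, uniformly among the candidates and independently of the seed. Let $f=\Lambda F$.

Condition on the seed and on the pits before generation $k$. Until it enters the interior of the $k$th pit, the method chooses the same points as it would for $\Lambda F_k$. Each of those points is interior to at most one candidate. By Proposition 4.1,
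$$P\bigl(\tau(\varepsilon_k)\le N_k/k^2\bigr)\le4^n/k^2.$$
The Borel–Cantelli lemma shows that almost surely

$$\tau(\varepsilon_k)>N_k/k^2\qquad\text{for all large }k. \tag{9}$$

By Fubini's theorem, there is a fixed choice of pits for which (9) holds for almost every seed.

If $\Phi(\varepsilon)=N_k$, then $\varepsilon<\varepsilon_k$ and $k\le(n/r)\log_2(1/\varepsilon)$. The result follows from (9). ■

**COROLLARY 4.3** *For every method there is an $f\in H^r$ on which the peak order is almost surely at most $4r/n$, and one on which the mean order is almost surely at most $er/n$.*

*Proof* Take $N_k=2^{\gamma_k}$ with $\gamma_k=\lceil\kappa^k\rceil$, where $\kappa$ is 2 or $e$. Put $y_k=\gamma_k-2\log_2k$ and $S_k=\gamma_1+\cdots+\gamma_k$. By (9), almost surely every $E_N$ is positive, and for large $k$,
$$p(y)\le\frac{rS_k}{ny}\qquad\text{when }y_{k-1}<y\le y_k.$$
Here $y_k\sim\kappa^k$ and $S_k\sim\kappa^{k+1}/(\kappa-1)$. If $\kappa=2$, then $S_k/y_{k-1}\to4$. If $\kappa=e$, then $\int_{y_{k-1}}^{y_k}S_ky^{-2}\,dy\to e$ while $\ln(y_k/y_{k-1})\to1$. ■

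Taking $\gamma_k=k!$ instead gives $\limsup_k p(y_k)\le r/n$. Occasional returns to the worst case order are therefore unavoidable. The next theorem shows that deterministic and passive methods can be held to that order permanently.

**THEOREM 4.4** *For every method which is deterministic or passive, there is an $f\in H^r$ on which the peak order is almost surely at most $r/n$.*

*Proof* Let $b_k=2^k$ and $M_k=2^{-k}(b_1\cdots b_k)^n$, with $M_0=1$, and take $f=F$.

For a deterministic method, choose $M_k$ pits in generation $k$ inductively. There are $M_{k-1}b_k^n=2M_k$ candidates. Select $M_k$ of them whose interiors avoid the first $M_k$ points that the method chooses for $F_k$. By Proposition 4.1 it chooses the same points for $F$, and $E_{M_k}>\rho_k^r$.

For a passive method, choose one random pit in each generation. The $k$th pit is uniform among $(b_1\cdots b_k)^n$ cubes with disjoint interiors. The first $M_k$ points enter its interior with probability at most $2^{-k}$. As before, some fixed choice of pits almost surely gives $E_{M_k}>\rho_k^r$ for all large $k$.

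In both cases, when $k$ is large and $M_{k-1}<2^y\le M_k$,
$$p(y)\le\frac{r\log_2(1/\rho_k)}{\log_2M_{k-1}}=\frac{rk(k+3)}{(nk-2)(k-1)}.$$
The right side tends to $r/n$. ■

### 4.1 *Objectives with a given distribution of values*

The worst case in [13] is taken over measurable functions sharing one distribution of values. We now solve a Lipschitz version of that problem.

Let $f$ have Lipschitz constant at most 1, and put $\mu(t)=m\{f\le f^*+t\}$. Then $\mu(t)\ge t^n$ for $0\le t\le1$, and $\mu(1)=1$. Fix $0<\varepsilon\le\frac12$ and let $B=4\cdot8^n$. Let $\mathcal F_\varepsilon(f)$ be the set of functions $g$ with Lipschitz constant at most 2 and minimum $f^*$ such that
$$B^{-1}\mu(u)\le m\{g\le f^*+u\}\le B\mu(u)\qquad\forall u\ge\varepsilon.$$
Define
$$K=\sup_{\varepsilon\le t\le1}\frac{\mu(t)}{t^n+\mu(\varepsilon)},\qquad K_{\rm det}=\sup_{\varepsilon\le t\le1}\frac{\mu(t)}{t^n}.$$

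**THEOREM 4.5** *The least number of evaluations with which a method can reach error $\varepsilon$ on every $g\in\mathcal F_\varepsilon(f)$, with probability at least $\frac12$, lies between $K/B$ and $C_nK\ln^2(1/\varepsilon)$. Here $C_n$ depends only on $n$. The upper bound is attained by one run of Algorithm 1 with plain heights and $s=\lceil\log_2(B\varepsilon^{-n})\rceil$. For deterministic methods the same bounds hold with $K_{\rm det}$ in place of $K$.*

*Proof* We begin with the upper bounds. Let $X=\{g\le f^*+\varepsilon\}$. Apply Proposition 3.1 to the tiles meeting $X$, with $\phi_j=f^*+\varepsilon+2\Delta_j$ and $d=\lceil\log_2(B/\mu(\varepsilon))\rceil\le s$. The counted tiles of depth $j$ lie in $\{g\le f^*+\varepsilon+4\Delta_j\}$. There are thus at most $2^jB\mu(t_j)$ of them, where $t_j=\min\{1,\varepsilon+4\Delta_j\}$.

For $j<d$ we have $\varepsilon^n\le\mu(\varepsilon)<B2^{-j}$, so $t_j^n+\mu(\varepsilon)=O(2^{-j})$. Hence $M=O(sK)$, and $O(s^2K)$ evaluations suffice. Since $2^dm(X)\ge1$, the run succeeds with probability at least $1-1/e$.

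For a deterministic method, take each height at the centre of its tile and use $d=s$. Part (1) of Proposition 3.1 still applies. As $t_j^n=O(2^{-j})$ for $j<s$, we get $M=O(sK_{\rm det})$. A tile of depth $s$ containing a minimizer has height at most $f^*+2\Delta_s\le f^*+\varepsilon$.

For the lower bounds, fix $t\in[\varepsilon,1]$. By right continuity there is an $\varepsilon'\in(\varepsilon,2\varepsilon)$ with $\mu(\varepsilon')\le2\mu(\varepsilon)$. Put $\tilde f=\max\{f,f^*+\varepsilon'\}$. For a finite non-empty set $Z\subset\{f\le f^*+t\}$ and $0<\rho\le1$, let
$$g(x)=\min\bigl\{\tilde f(x),\ f^*+2\max\{0,\operatorname{dist}(x,Z)-\rho\}\bigr\}.$$
This function has Lipschitz constant at most 2 and minimum $f^*$. Because $\tilde f(x)\le f^*+2t+\operatorname{dist}(x,Z)$,

$$g(x)=\tilde f(x)>f^*+\varepsilon\qquad\text{if }\operatorname{dist}(x,Z)\ge2\rho+2t. \tag{10}$$

Write $\mu_g(u)=m\{g\le f^*+u\}$. For $u\ge\varepsilon'$ we have $\mu_g(u)\ge\mu(u)$. The lower inequality defining $\mathcal F_\varepsilon(f)$ therefore holds provided $\mu_g(0)\ge2\mu(\varepsilon)/B$. The upper inequality needs checking only for $\varepsilon\le u\le1$.

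First take $Z=\{z\}$ and $\rho=\mu(\varepsilon)^{1/n}$. Then $\mu_g(0)\ge\mu(\varepsilon)$ and
$$\mu_g(u)\le\mu(u)+(2\rho+u)^n\le(1+3^n)\mu(u),$$
so $g\in\mathcal F_\varepsilon(f)$. Draw $z$ uniformly from $\{f\le f^*+t\}$. By (10), a method can succeed in $N$ evaluations only if one of the first $N$ points it chooses for $\tilde f$ is within $2\rho+2t$ of $z$. This has probability at most
$$\frac{N4^n(\rho+t)^n}{\mu(t)}\le\frac{N8^n\bigl(t^n+\mu(\varepsilon)\bigr)}{\mu(t)}.$$
Success with probability $\frac12$ thus requires

$$N\ge\frac{2\mu(t)}{B\bigl(t^n+\mu(\varepsilon)\bigr)}, \tag{11}$$

which proves the stochastic bound.

For a deterministic method we must show that $N\ge\mu(t)/(Bt^n)$. If $\mu(\varepsilon)\le t^n$, this follows from (11). Otherwise suppose $N\le\mu(t)/(2(8t)^n)$, and put $\rho=t$ and $J=\lceil\mu(\varepsilon)/(2(8t)^n)\rceil$.

Choose $J$ points of $\{f\le f^*+t\}$ in turn, each further than $4t$ from its predecessors and from the $N$ points the method chooses for $\tilde f$. This is possible because $(N+J-1)(8t)^n<\mu(t)$. With these points as $Z$,
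$$\mu_g(0)\ge Jt^n\ge2\mu(\varepsilon)/B,\qquad \mu_g(u)\le\mu(u)+J(8t)^n\le(\tfrac32+8^n)\mu(u).$$
So $g\in\mathcal F_\varepsilon(f)$, and by (10) the method fails on $g$. ■

Suppose $\mu(t)$ lies between two positive multiples of $t^a$ on $(0,1]$, where $0<a\le n$. Such power laws are the usual setting for the analysis of random search [15]. The supremum defining $K$ is then reached, up to a constant factor, at $t=\varepsilon^{a/n}$. This gives Table 2.

*Table 2. Evaluations needed on $\mathcal F_\varepsilon(f)$ when $\mu(t)$ is of order $t^a$, up to logarithmic factors.*

| PRS | Best deterministic method | Best method (Algorithm 1) |
|---|---|---|
| $\varepsilon^{-a}$ | $\varepsilon^{-(n-a)}$ | $\varepsilon^{-a(n-a)/n}$ |

For $0<a<n$ the last cost is smaller than both others by a power of $\varepsilon$. When $a=n/2$ it is their square root.

### 4.2 *Storage*

In [13] storage is limited by restarting whenever a fixed number of tiles is reached. Every sample point is then drawn from a tile whose measure is bounded below. For $f(x)=\|x\|$ this gives $P(E_N\le t)=O(Nt^n)$, as for PRS. If $r$ is known, storage can be limited without this loss.

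Replace the run with depth limit $s$ by passes $d=0,1,\ldots,s$. Pass $d$ visits tiles in depth-first order from $\Omega$, giving each a fresh sample point and height. A tile of depth $j<d$ is cut if its height exceeds the best value found in the run by at most $\delta_j\ln s$. The current tile, together with the decision whether to cut it, determines the next tile. Hence only a bounded number of points, function values and counters are stored.

**PROPOSITION 4.6** *For this version, Theorem 3.4 holds with $\ln^5$ in place of $\ln^4$, and Corollaries 3.6 and 3.7 are unchanged.*

*Proof* Let $\ln s\ge2C$. By (3), pass $d$ cuts every good tile of depth less than $d$, and so places independent uniform points in all good tiles of depth $d$. After pass $d-1$ the best value is at most $f^*+2C\delta_{d-1}$. Any tile of depth $j$ cut in pass $d$ thus has gap at most $2\delta_j\ln s$.

The bound (6) therefore applies to each pass, with $2^c=O((\ln s)^{n/r})$. By (5), the passes up to the depth chosen in Proposition 3.2 use $O(s^2(\ln s)^{n/r}2^{G(s)})$ evaluations. That proposition consequently holds with $s^5$ in place of $s^4$, and the subsequent proofs apply with this change. ■

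## 5. Conclusion

The convergence rates that a stochastic method can guarantee on individual Hölder objectives are given, up to logarithmic factors, by the staircases (2). TILECUTTER attains them when it is used with equal cuts, restarts of growing length, and local interpolation for $r>1$. Its guaranteed peak order $4r/n$ and mean order $er/n$ are best possible, whereas DIRECT and every other deterministic method can be held to $r/n$. For Lipschitz objectives with a distribution of values given up to constant factors, a single run is minimax optimal up to logarithms. A random sample point in each tile is thus enough to obtain the whole polynomial gain that randomization offers in these settings.

The logarithmic factors have not been optimized, and the constants may grow exponentially with $n$. Unequal cuts and objectives taking the value $+\infty$ are not covered.
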